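# Worst-case data for cluster-based classification, and the unbiasedness of the runs test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-neuron neural ODE can classify $N$ red and $N$ blue points by sweeping along a coordinate axis and switching its control whenever the label changes. Álvarez-López, Orive-Illera and Zuazua gave a formula for the law of the number of switches for i.i.d. points, and described this model as a worst case. We ask whether it is one. On a line, we prove for every $N$ that the number of label changes is stochastically largest when the two classes have the same law. In statistical terms, the Wald–Wolfowitz runs test is strictly unbiased for equal sample sizes. For unequal sizes, the comparison holds at every odd threshold and fails at every even one. Consequently, the i.i.d. formula is a sharp upper bound in every dimension, provided that the coordinates are independent within each class. This proviso is necessary: for i.i.d. points in the plane, any dependence strictly lowers the probability that the method needs no switch. The latter result extends the four-point inequality of Yanagimoto and Bergsma–Dassios to every even number of points. We also find the least possible probability that two planar samples of size $N$ are linearly separable.

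## 1. Introduction

The cost of fitting a classifier depends on how thoroughly the classes are mixed. Deterministic bounds on this cost are governed by exceptional configurations, so one often turns to random data. A common benchmark draws both classes from a single law. Positions then carry no information about labels, and it is tempting to conclude that no other random dataset is harder.

We examine this conclusion for neural ordinary differential equations [2, 3] with one neuron,

$$\dot{\mathbf x}(t)=\mathbf w(t)\,\big(\mathbf a(t)\cdot\mathbf x(t)+b(t)\big)_+,\qquad t\in(0,T). \tag{1.1}$$

The control $(\mathbf w,\mathbf a,b)$ is piecewise constant with values in $\mathbb S^{d-1}\times\mathbb R^d\times\mathbb R$. It classifies a dataset if the flow at time $T$ places the two classes on opposite sides of a hyperplane $\{x^{(l)}=1\}$. Its cost is its number of switches.

In [1], a control method is designed for which the law of this cost can be computed, and the computation is carried out for the benchmark above. If the benchmark is extremal, that computation becomes a guarantee for classes with unknown laws. Our purpose is to decide when this is so, at each finite sample size.

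### Notation

- Vectors are written in boldface, $x^{(i)}$ is the $i$-th coordinate of $\mathbf x$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.
- $(n)_i=n(n-1)\cdots(n-i+1)$.
- A *word* is a finite sequence of letters R (red) and B (blue). A *run* is a maximal block of equal letters.
- $\rho$ is the number of runs of a word, with $\rho=0$ for the empty word. A word is *alternating* if each run has length one.

## 2. Problem formulation and main results

Call a probability measure on $[0,1]^d$ *admissible* if its $d$ marginals have no atoms. Let $\mathcal R$ consist of $N$ points with law $\mu$ and $\mathcal B$ of $M$ points with law $\nu$. Both laws are admissible and all points are independent.

Sorting the points by their $i$-th coordinate produces a word. Let $Z^i=\rho-1$ be its number of label changes. This is the least number of hyperplanes orthogonal to $\mathbf e_i$ that separate the classes. For $d=1$ we simply write $Z$.

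For $d\ge2$, the method of [1, Section 3] picks an index $i$ minimizing $Z^i$, separating thresholds $h_1<\dots<h_{Z^i}$, and an index $l\ne i$. On the $j$-th time interval it uses $(\mathbf w,\mathbf a,b)=((-1)^{j+1}\mathbf e_l,\mathbf e_i,-h_j)$, so that consecutive clusters end on opposite sides of $\{x^{(l)}=1\}$. Throughout, $L$ denotes the number of switches of this method:

$$L=\min_{1\le i\le d}Z^i-1 .$$

When $d=1$ and $\mu=\nu$, all words with $N$ red and $M$ blue letters are equally likely. We write $\mathbb P_0$ for this distribution and set $p_k=\mathbb P_0(Z\ge k)$. For $N=M$,

$$p_k=2\binom{2N}{N}^{-1}\sum_{m=k}^{2N-1}\binom{N-1}{\lfloor m/2\rfloor}\binom{N-1}{\lfloor (m-1)/2\rfloor}.$$

In this notation, the formula given in [1] for $N=M$ and $\mu=\nu$ is

$$\mathbb P(L\ge k)=p_{k+1}^{\,d}. \tag{2.1}$$

Reading (2.1) as a worst case raises two questions.

**Question 2.1.** Can classes with different laws be more likely to need many switches than classes with the same law?

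**Question 2.2.** When the laws agree, how does dependence between the coordinates affect (2.1)?

The answer to Question 2.1 can be yes. For $N=2$ and $M=1$, the word RBR has probability $1/3$ when $\mu=\nu$. Its probability approaches $1/2$ when $\nu$ concentrates near a median of $\mu$. Our main result determines exactly when this phenomenon occurs.

**Theorem 2.3.** *Let $d=1$ and $N,M\ge1$, and let $k\ge2$ satisfy $p_k>0$.*

1. *If $N=M$, or if $k$ is odd, then all admissible $\mu,\nu$ satisfy*
$$\mathbb P(Z\ge k)\le p_k,$$
*with equality if and only if $\mu=\nu$.*
2. *If $N\ne M$ and $k$ is even, then $\mathbb P(Z\ge k)>p_k$ for some absolutely continuous $\mu,\nu$.*

For balanced classes we thus obtain sharp bounds on the number of switches.

**Corollary 2.4.** *Let $d\ge2$, $N=M\ge2$ and $1\le k\le 2N-2$. If $\mu$ and $\nu$ are admissible product measures, then*

$$\mathbb P(L\ge k)\le p_{k+1}^{\,d},$$

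*with equality if and only if $\mu=\nu$. Over all admissible pairs, the maximum of $\mathbb P(L\ge k)$ is $p_{k+1}$. This is also the supremum over absolutely continuous laws with $\mu=\nu$.*

Formula (2.1) is stated in [1] for every absolutely continuous law. Its proof there treats $Z^1,\dots,Z^d$ as independent, which is valid for product laws. Corollary 2.4 shows that some hypothesis is needed. In the plane, product laws turn out to be the only ones for which (2.1) holds.

**Theorem 2.5.** *Let $N=M\ge2$, and let $\mu=\nu$ be admissible.*

1. *If $d=2$, then $\mathbb P(L\ge1)\ge p_2^{\,2}$, with equality if and only if $\mu$ is a product measure.*
2. *If $d\ge3$, then $\mathbb P(L\ge1)-p_2^{\,d}$ takes both signs among absolutely continuous laws.*

Finally, we drop the requirement that $\mathbf a$ be a basis vector. If a line separates two classes in $[0,1]^2$, a constant control classifies them. Indeed, let that line be $\{\mathbf a\cdot\mathbf x+b=0\}$ and take $\mathbf w$ parallel to it, with some $w^{(l)}>0$. The least favourable data are again identically distributed.

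**Theorem 2.6.** *Let $d=2$ and $N=M\ge2$, and suppose that $\mu$ and $\nu$ vanish on every line. Then*

$$\mathbb P(\text{a line separates }\mathcal R\text{ from }\mathcal B)\ \ge\ 2N\binom{2N}{N}^{-1}=1-p_3 .$$

*Equality holds when $\mu=\nu$ is carried by a circle.*

### Roadmap

Section 3 expresses $p_k-\mathbb P(Z\ge k)$ as a sum of nonnegative integrals, and derives Theorem 2.3 and Corollary 2.4. Section 4 proves Theorem 2.5 through a second exact identity. Section 5 proves Theorem 2.6. The last two sections discuss consequences in statistics and combinatorics, and list open problems.

### Related work

Constructive classification with (1.1) goes back to [4]. It was developed in [1, 5], and generalization rates for such constructions are studied in [6]. These works do not compare the law of the cost across data distributions.

In statistics, $Z+1$ is the runs statistic of Wald and Wolfowitz [7], who found its null distribution and proved consistency of the associated test. Its large-sample behaviour for $\mu\ne\nu$ is well understood [8, 9], and it gives the comparison in Theorem 2.3 to leading order for fixed laws. The finite-sample study of unbiased two-sample rank tests goes back to Lehmann [10], whose four-point identity is the case $N=M=k=2$. The event $\{Z=1\}$ is also the smallest rejection region of the Kolmogorov–Smirnov test, and in that form the case $k=2$ is treated in [11, 12], including the bias for unequal sizes. We know of no earlier proof for general $k$.

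In geometry, the closest result is due to Wagner and Welzl [13]; see [14] for an account in terms of classification. For i.i.d. labelled points with a density, they show that linear separability is at least as probable as in the formula of Wendel and Cover [15, 16]. The class sizes are random in that model, so the inequality controls only an average over $(N,M)$. Theorem 2.3(2) shows that such comparisons can fail for individual sizes. Our proof borrows the strategy of [13] and of McMullen's upper bound theorem [17]: work on half of a domain, and use a relation of Dehn–Sommerville type for the other half. Here the strategy is carried out in two variables, one for each class.

For $N=2$, Theorem 2.5(1) is the characterization of independence due to Yanagimoto [18] and to Bergsma and Dassios [19]. Chan et al. [20] classified all sets of four-point permutations whose total density characterizes independence. The recent paper [21] gives a nonnegative decomposition of the four-point statistic in the presence of ties. Our identity extends the known decomposition for continuous laws from four points to $2N$ points.

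## 3. Canonical separability for two different laws

Fix admissible laws $\mu,\nu$ on $[0,1]$ and an integer $k\ge1$. It is useful to handle all sample sizes together. Let $\mathbb P_{n,m}$ refer to $n\ge0$ red and $m\ge0$ blue points, and define a linear functional on polynomials in $(u,v)$ by

$$\Lambda(u^nv^m)=\mathbb P_{n,m}(\rho>k).$$

The probability in Theorem 2.3 is $\Lambda(u^Nv^M)$.

Let $\omega=\omega_1\cdots\omega_r$ be an alternating word with $i$ red and $l$ blue letters. Put $|\omega|=r$ and $\partial^\omega=\partial_u^i\partial_v^l$. For $x_1<\dots<x_r$ and $x_{r+1}=+\infty$, define

$$u_\omega(x)=\sum_{q:\ \omega_q=\mathrm R}\mu\big((x_q,x_{q+1})\big),\qquad v_\omega(x)=\sum_{q:\ \omega_q=\mathrm B}\nu\big((x_q,x_{q+1})\big).$$

Take the product measure under which $x_q$ has law $\mu$ if $\omega_q=\mathrm R$ and law $\nu$ otherwise. Restrict it to $\{x_1<\dots<x_r\}$, and let $\pi_\omega$ be its image under $(u_\omega,v_\omega)$. This is a finite nonnegative measure on $[0,1]^2$.

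**Lemma 3.1.** *Every polynomial $f$ satisfies*

$$\Lambda(f)=f(1,1)-f(0,0)-\sum_{1\le|\omega|\le k}\int\partial^\omega f\,d\pi_\omega, \tag{3.1}$$

*where the sum is over alternating words.*

*Proof.* Take $f=u^nv^m$. Then $f(1,1)-f(0,0)=\mathbb P_{n,m}(\rho>0)$.

Consider the event that the colours of the successive runs spell $\omega$. The sample points that begin the runs can be chosen in $(n)_i(m)_l$ ways. Suppose they lie at $x_1<\dots<x_r$. Each remaining point must then fall in an interval $(x_q,x_{q+1})$ whose letter $\omega_q$ is its own colour. The event therefore has probability

$$(n)_i(m)_l\int u^{n-i}v^{m-l}\,d\pi_\omega=\int\partial^\omega f\,d\pi_\omega,$$

read as zero if $i>n$ or $l>m$. For $1\le|\omega|\le k$, these events partition $\{1\le\rho\le k\}$. ∎

Formula (3.1) extends $\Lambda$ to a continuous functional on $C^k([0,1]^2)$. This functional has a symmetry that the formula does not display. Write

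$$f^*(u,v)=f(1-u,1-v),\qquad \varepsilon=(-1)^{k+1}.$$

**Lemma 3.2.** *Every $f\in C^k([0,1]^2)$ satisfies $\Lambda(f^*)=\varepsilon\Lambda(f)$.*

*Proof.* Polynomials are dense in $C^k([0,1]^2)$, so it suffices to take $f=u^nv^m$. Let $y$ be the word of a sample of sizes $(n,m)$, and let $y_S$ be the word of a subsample $S$. Expanding $(1-u)^n(1-v)^m$ gives

$$\Lambda(f^*)=\mathbb E\sum_S(-1)^{|S|}\mathbf 1\{\rho(y_S)>k\}.$$

It is thus enough to prove, for every word $y$, that

$$\sum_S(-1)^{|S|}\mathbf 1\{\rho(y_S)>k\}=\varepsilon\,\mathbf 1\{\rho(y)>k\}. \tag{3.2}$$

Both sides vanish for the empty word. In general, $\rho(y_S)$ depends only on which runs of $y$ meet $S$, and the signs of the nonempty subsets of one run add up to $-1$. We may therefore shrink every run to one letter and assume that $y$ is alternating of length $r\ge1$.

Write

$$\sum_S(-1)^{|S|}z^{\rho(y_S)}=1+e_r(z)+e_r'(z).$$

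Here $e_r$ collects the nonempty $S$ for which $y_S$ ends in the same colour as $y$, and $e'_r$ collects the other nonempty $S$. We have $e_1=-z$ and $e_1'=0$. Appending a letter of the opposite colour gives

$$e'_{r+1}=e_r,\qquad e_{r+1}=e'_r-(z+ze_r+e'_r)=-z(1+e_r).$$

Hence $e_r=\sum_{q=1}^r(-z)^q$ and $e'_r=\sum_{q=1}^{r-1}(-z)^q$.

The left side of (3.2) is the sum of the coefficients of degree greater than $k$. It vanishes if $r\le k$. If $r>k$, it equals

$$\sum_{q=k+1}^{r}(-1)^q+\sum_{q=k+1}^{r-1}(-1)^q.$$

One of these sums is $0$ and the other is $\varepsilon$. ∎

We now replace $u^Nv^M$ by a function with the same value of $\Lambda$ that vanishes outside the triangle

$$\Delta=\{(u,v)\in[0,1]^2:\ u+v>1\}.$$

**Lemma 3.3.** *Suppose that $p_k>0$, and that $N=M$ or $k$ is odd. There is a polynomial $U$, depending only on $N,M,k$, with the following properties:*

1. *$U^*=\varepsilon U$, and $U$ is divisible by $(u+v-1)^{k+1}$;*
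2. *$\partial^\omega U>0$ on $\Delta$ for every alternating word with $1\le|\omega|\le k$;*
3. *$\Lambda(U)=2\Lambda(u^Nv^M)$ for all admissible $\mu,\nu$.*

*Proof.* Put $j=\lceil k/2\rceil$, $\delta=u+v-1$ and $f=u^Nv^M$. The condition $p_k>0$ gives $N,M\ge j$ when $k$ is odd, and $N=M\ge j+1$ when $k$ is even. Define

$$U_0=\partial_u^j\partial_v^j(f+\varepsilon f^*)=(N)_j(M)_j\Big[u^{N-j}v^{M-j}+\varepsilon(1-u)^{N-j}(1-v)^{M-j}\Big].$$

Then $U_0^*=\varepsilon U_0$. If $k$ is odd, $U_0$ is clearly positive on $\Delta$. If $k$ is even, we use $N=M$ and $uv-(1-u)(1-v)=\delta$. These show that $U_0$ is positive on $\Delta$ and also divisible by $\delta$.

Define recursively

$$U_{q+1}(u,v)=\int_{1-v}^{u}\int_{1-u'}^{v}U_q(u',v')\,dv'\,du'
=\delta^2\iint_{\substack{\alpha,\beta\ge0\\ \alpha+\beta\le1}}U_q(u-\alpha\delta,\,v-\beta\delta)\,d\alpha\,d\beta,$$

and set $U=U_j$.

At the point $(u-\alpha\delta,v-\beta\delta)$, the linear form $\delta$ takes the value $(1-\alpha-\beta)\delta$. The second expression therefore shows that each step produces a polynomial and gains two factors of $\delta$. It also preserves positivity on $\Delta$ and, since $\delta^*=-\delta$, the relation $U_q^*=\varepsilon U_q$. Thus $U$ is divisible by $\delta^{2j}$ if $k=2j-1$, and by $\delta^{2j+1}$ if $k=2j$. This proves (1).

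The first expression gives

$$\partial_uU_{q+1}=\int_{1-u}^vU_q(u,v')\,dv',\qquad \partial_vU_{q+1}=\int_{1-v}^uU_q(u',v)\,du',\qquad \partial_u\partial_vU_{q+1}=U_q .$$

All three are positive on $\Delta$. If $|\omega|=2q\le k$, then $\partial^\omega U=U_{j-q}$. If $|\omega|=2q+1\le k$, then $j-q\ge1$ and $\partial^\omega U$ is a first derivative of $U_{j-q}$. This proves (2).

Finally, $\partial_u^j\partial_v^j(U-f-\varepsilon f^*)=0$. Hence $U-f-\varepsilon f^*$ is a combination of monomials $u^nv^m$ with $\min(n,m)\le j-1$. A word with such letter counts has at most $2j-1\le k$ runs, so $\Lambda$ vanishes on these monomials. Lemma 3.2 now gives $\Lambda(U)=\Lambda(f)+\varepsilon\Lambda(f^*)=2\Lambda(f)$. ∎

**Proposition 3.4.** *Under the hypotheses of Lemma 3.3, all admissible $\mu,\nu$ satisfy*

$$p_k-\mathbb P(Z\ge k)=\sum_{1\le|\omega|\le k}\int_\Delta\partial^\omega U\,d\pi_\omega . \tag{3.3}$$

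*Proof.* Let $U_+=U\mathbf 1_\Delta$. By Lemma 3.3(1), $U_+$ is of class $C^k$, its derivatives of order at most $k$ vanish outside $\Delta$, and $U=U_++\varepsilon(U_+)^*$. Lemma 3.2 gives $\Lambda(U)=2\Lambda(U_+)$. Combining this with Lemma 3.3(3) and (3.1), we get

$$\mathbb P(Z\ge k)=\Lambda(U_+)=U(1,1)-\sum_{1\le|\omega|\le k}\int_\Delta\partial^\omega U\,d\pi_\omega .$$

If $\mu=\nu$, then $u_\omega+v_\omega=\mu((x_1,\infty))\le1$, so every $\pi_\omega$ vanishes on $\Delta$. Since $U$ does not depend on the laws, it follows that $U(1,1)=p_k$. ∎

*Proof of Theorem 2.3.*

**Case 1: $N=M$ or $k$ odd.** Every term in (3.3) is nonnegative, which proves the inequality.

Suppose that $\mu\ne\nu$, and let $F,G$ be their continuous distribution functions. Exchanging the colours if necessary, choose $x_0$ with $F(x_0)-G(x_0)=2\eta>0$. The set

$$\{(x_1,x_2):\ F(x_1)<\eta,\quad G(x_0)<G(x_2)<G(x_0)+\eta\}$$

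has $\mu\otimes\nu$-measure $\eta^2$. On it we have $x_1<x_0<x_2$ and

$$u_{\mathrm{RB}}+v_{\mathrm{RB}}-1=F(x_2)-F(x_1)-G(x_2)>0 .$$

Thus $\pi_{\mathrm{RB}}(\Delta)>0$. Since $k\ge2$, this word occurs in (3.3), and the inequality is strict.

**Case 2: $N\neq M$ and $k$ even.** Assume $N>M$. Let $A$ be the event that the first letter is red, so that $\theta:=\mathbb P_0(A)=N/(N+M)>1/2$.

A word read around a circle has $2\lceil Z/2\rceil$ label changes. As $k$ is even, the event $\{Z\ge k-1\}$ is therefore invariant under cyclic shifts. This gives

$$\mathbb P_0(A,\ Z\ge k-1)=\theta\,p_{k-1}.$$

A word with $Z=k-1$ has end letters of different colours. Reversing the word gives

$$\mathbb P_0(A,\ Z=k-1)=\tfrac12\,\mathbb P_0(Z=k-1).$$

Subtracting, we find

$$\mathbb P_0(A,\ Z\ge k)-\theta p_k=\big(\theta-\tfrac12\big)\,\mathbb P_0(Z=k-1).$$

The right side is positive, because $p_k>0$ forces $M\ge k/2$. Hence $\mathbb P_0(Z\ge k\mid A)>p_k$.

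Now let $\nu$ be uniform on $[1/2,1]$, and let $\mu=(1-\eta)\nu+\eta\nu'$ with $\nu'$ uniform on $[0,1/2]$. Conditioning on the number of red points in $[0,1/2]$ yields

$$\mathbb P(Z\ge k)=p_k+N\eta\,\big(\mathbb P_0(Z\ge k\mid A)-p_k\big)+O(\eta^2).$$

This exceeds $p_k$ for small $\eta>0$. ∎

*Proof of Corollary 2.4.* For product laws, $Z^1,\dots,Z^d$ are independent, so

$$\mathbb P(L\ge k)=\prod_{i=1}^d\mathbb P(Z^i\ge k+1).$$

By Theorem 2.3, the $i$-th factor is at most $p_{k+1}$, with equality exactly when the $i$-th marginals agree. Since $p_{k+1}>0$, the first assertion follows.

For arbitrary admissible laws, $\mathbb P(L\ge k)\le\mathbb P(Z^1\ge k+1)\le p_{k+1}$. To see that this is sharp, let $\mu=\nu$ be the law of $(1-\eta)\xi\,(1,\dots,1)+\eta\boldsymbol\zeta$, where $\xi$ and $\boldsymbol\zeta$ are independent and uniform on $[0,1]$ and $[0,1]^d$. For $\eta=0$, all $d$ orderings coincide and equality holds. For $0<\eta<1$, the law is absolutely continuous, and the orderings coincide with probability tending to one as $\eta\to0$. ∎

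**Remark 3.5.** For $N=M=k=2$ we have $U=\frac23(u+v-1)^3$. Then (3.3) reduces to Lehmann's identity [10],

$$\mathbb P(Z=1)=\frac13+\int(F-G)^2\,d(F+G).$$

**Remark 3.6.** For unbalanced classes, the i.i.d. model underestimates $Z$ by at most one in the stochastic order. Indeed, for even $k$ we still have $\mathbb P(Z\ge k)\le\mathbb P(Z\ge k-1)\le p_{k-1}$.

## 4. Canonical separability with dependent coordinates

In this section $\mu=\nu$ and $N=M\ge2$, and we put $n=N-1$. We begin with $d=2$.

Applying the marginal distribution functions to the coordinates almost surely preserves both orderings. It also preserves the property of being, or not being, a product measure. We may thus assume that $\mu$ has uniform marginals. Let $C(u,v)=\mu([0,u]\times[0,v])$ be its copula.

Consider the following polynomials in $(u,v,z)$:

$$P=z(1-u-v+z),\qquad Q=(u-z)(v-z).$$

At $z=C(u,v)$, each is the product of the masses of two opposite quadrants. They satisfy $P-Q=z-uv$. Define

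$$H(u,v,z)=\int_{uv}^z(P^n-Q^n)(u,v,\xi)\,d\xi,$$

$$W(u,v,z)=n^2\int_{uv}^z(z-\xi)\,(P^{n-1}+Q^{n-1})(u,v,\xi)\,d\xi .$$

A bar denotes evaluation at $z=C(u,v)$. Subscripts denote partial derivatives, taken before this evaluation.

**Proposition 4.1.** *For every copula $C$,*

$$\mathbb P(Z^1=Z^2=1)=(1-p_2)^2+2N^2\left(\int\overline H\,d\mu+\iint_{[0,1]^2}\overline W\,du\,dv\right). \tag{4.1}$$

*Proof.*

**Step 1: reduction to smooth copulas.** The Bernstein polynomials of $C$ are copulas and converge uniformly to $C$. The associated measures therefore converge weakly to $\mu$. The right side of (4.1) passes to the limit because its integrands converge uniformly. The left side does so because ties have probability zero under $\mu$. We may thus assume that $C$ is a polynomial.

**Step 2: an integral formula.** Suppose first that all red points precede all blue points in both coordinates. Let $u$ be the largest first coordinate of a red point, and $v$ the smallest second coordinate of a blue point. There are $N^2$ choices for these two points. Integrating over their other coordinates gives the factors $C_u$ and $1-C_v$. The remaining red points lie in the lower left quadrant at $(u,v)$, and the remaining blue points in the upper right one. This event therefore has probability

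$$N^2\iint\overline P^{\,n}\,C_u(1-C_v).$$

Suppose next that red precedes blue in the first coordinate and follows it in the second. Let $u$ be the smallest first coordinate of a blue point, and $v$ the smallest second coordinate of a red point. The same reasoning gives the probability $N^2\iint\overline Q^{\,n}C_uC_v$.

The other two cases follow by exchanging the colours. Hence $\mathbb P(Z^1=Z^2=1)=2N^2J$, where

$$J=\iint\Big[\overline P^{\,n}C_u-\big(\overline P^{\,n}-\overline Q^{\,n}\big)C_uC_v\Big].$$

**Step 3: two integrations by parts.** On the boundary of the square we have $C=uv$, so $\overline H=0$ there. Moreover,

$$\partial_v\overline H=\overline{H_v}+\big(\overline P^{\,n}-\overline Q^{\,n}\big)C_v.$$

Integrating by parts in $v$ gives

$$J=\iint\overline H\,C_{uv}+\iint\big(\overline P^{\,n}+\overline{H_v}\big)C_u .$$

Let $K=\int_{uv}^z(P^n+H_v)(u,v,\xi)\,d\xi$. Then $\overline K$ also vanishes on the boundary, and

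$$\partial_u\overline K=\overline{K_u}+\big(\overline P^{\,n}+\overline{H_v}\big)C_u.$$

The left side integrates to zero. With $V=-K_u$, we obtain

$$J=\int\overline H\,d\mu+\iint\overline V\,du\,dv .$$

**Step 4: computation of $V$.** Put $m=uv(1-u)(1-v)$, the common value of $P$ and $Q$ at $z=uv$. Since $P-Q=z-uv$, we can write $H=(z-uv)^2h$, where $h$ is a polynomial equal to $\frac n2m^{n-1}$ at $z=uv$. At $z=uv$ we therefore have

$$H_v=0,\qquad H_{uv}=n\,uv\,m^{n-1},\qquad (P^n)_u=-n\,uv\,m^{n-1}.$$

It follows that, at $z=uv$,

$$V=v\,m^n,\qquad V_z=-(P^n)_u-H_{uv}=0 .$$

For arbitrary $z$ we have $(P^n)_u=-nz^n(1-u-v+z)^{n-1}$, and so

$$V_{zz}=-(\partial_z+\partial_v)(P^n)_u+(Q^n)_{uv}=n^2\big(P^{n-1}+Q^{n-1}\big).$$

Taylor's formula in $z$ gives $V=v\,m^n+W$. Finally,

$$N\int_0^1u^n(1-u)^n\,du=2\binom{2N}{N}^{-1}=1-p_2 . \tag{4.2}$$

By the symmetry $v\mapsto1-v$, this yields $2N^2\iint v\,m^n=(1-p_2)^2$, which completes the proof. ∎

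**Remark 4.2.** For $C=\min(u,v)$, the left side of (4.1) must equal $1-p_2$. For $N=2$ and $N=3$, direct integration of the right side gives

$$\tfrac19+8\big(\tfrac1{60}+\tfrac1{90}\big)=\tfrac13,\qquad \tfrac1{100}+18\big(\tfrac1{378}+\tfrac{89}{37800}\big)=\tfrac1{10}.$$

*Proof of Theorem 2.5.*

**Case $d=2$.** Both $uv$ and $C(u,v)$ lie in the interval

$$\max(0,u+v-1)\le z\le\min(u,v).$$

On this interval $P,Q\ge0$, so $P^n-Q^n$ has the sign of $z-uv$. Hence $\overline H\ge0$.

Likewise $\overline W\ge0$. Since $P$ and $Q$ cannot both vanish when $z\ne uv$, we have $\overline W>0$ wherever $C(u,v)\neq uv$. As $C$ is continuous, (4.1) shows that $\mathbb P(Z^1=Z^2=1)\ge(1-p_2)^2$, with equality exactly when $C\equiv uv$. The claim now follows from

$$\mathbb P(L\ge1)=1-2(1-p_2)+\mathbb P(Z^1=Z^2=1).$$

**Case $d\ge3$.** Since $0<p_2<1$, Corollary 2.4 provides absolutely continuous laws with $\mathbb P(L\ge1)>p_2^{\,d}$.

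For the opposite sign, let $g=1$ on $[0,1/2]$ and $g=-1$ on $(1/2,1]$. Take independent uniform points $x_1,\dots,x_{2N}$ in $[0,1]$, the first $N$ of them red. For $S\subset\{1,\dots,2N\}$, set

$$\gamma_S=\mathbb E\Big[\mathbf 1\{Z\ge2\}\prod_{q\in S}g(x_q)\Big].$$

Let $\phi(\alpha,\beta)$ be the value of $\mathbb P(Z\ge2)$ when the red and blue densities are $1+\alpha g$ and $1+\beta g$. Expanding the joint density gives

$$\phi(\alpha,\beta)=\sum_S\gamma_S\,\alpha^{|S\cap\{1,\dots,N\}|}\beta^{|S\setminus\{1,\dots,N\}|}.$$

By Theorem 2.3, $\phi$ has a maximum at the origin. By symmetry within each colour, this forces $\gamma_S=0$ for $|S|=1$. For $|S|=2$, symmetry leaves only two values: $\gamma$ when the two colours agree, and $\gamma'$ when they differ. Since $\phi(\alpha,\alpha)\equiv p_2$,

$$N(N-1)\gamma+N^2\gamma'=0. \tag{4.3}$$

We claim that $\gamma<0$. Take $\beta=0$ and $0<\alpha<1$, and keep only the word RB in (3.3) with $k=2$. On $\Delta$, its integrand satisfies

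$$U_0\ge N^2(uv)^{N-2}(u+v-1).$$

The set where $F(x_1)<\alpha/8$ and $1/4\le x_2\le1/2$ has measure $\alpha/32$. On it, $u_{\mathrm{RB}}\ge1/4$, $v_{\mathrm{RB}}\ge1/2$ and $u_{\mathrm{RB}}+v_{\mathrm{RB}}-1\ge\alpha/8$. Thus $p_2-\phi(\alpha,0)\ge c_N\alpha^2$ for some $c_N>0$, which proves the claim.

Now let $\mu$ have density $1+\eta\,g(x^{(1)})g(x^{(2)})g(x^{(3)})$ on $[0,1]^d$. Expanding the joint density of the sample and using (4.3), we get

$$\mathbb P(L\ge1)=p_2^{\,d-3}\sum_S\eta^{|S|}\gamma_S^3
=p_2^{\,d}+p_2^{\,d-3}\,\frac{(N-1)(2N-1)}{N}\,\gamma^3\eta^2+O(\eta^3).$$

This is less than $p_2^{\,d}$ for small $\eta>0$. ∎

## 5. Separability in an arbitrary direction

For distinct $\mathbf x,\mathbf z\in\mathbb R^2$, let $D(\mathbf x,\mathbf z)$ be the open half-plane to the left of the line directed from $\mathbf x$ to $\mathbf z$. We need a continuous form of the rotating-line argument familiar from the study of $k$-sets; compare [22].

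**Lemma 5.1.** *Let $\mu$ vanish on lines, fix $\mathbf z\in\mathbb R^2$, and draw $\mathbf x$ from $\mu$. Then $u=\mu(D(\mathbf x,\mathbf z))$ satisfies, for every $n\ge1$,*

$$\mathbb E\big[u^n(1-u)^n\big]\ge\int_0^1s^n(1-s)^n\,ds.$$

*Proof.* The function $s^n(1-s)^n$ decreases with $|s-1/2|$ on $[0,1]$. It therefore suffices to show that $\mathbb P(\tau\le u\le1-\tau)\ge1-2\tau$ for $0<\tau<1/2$.

Let $\vartheta$ be the direction of $\mathbf x-\mathbf z$. Its law $\kappa$ is an atomless measure on the circle. We have $1-u=\psi(\vartheta)$, where $\psi(\vartheta)=\kappa((\vartheta,\vartheta+\pi))$. The function $\psi$ is continuous and satisfies $\psi(\vartheta+\pi)=1-\psi(\vartheta)$.

If $\psi$ stays in $[\tau,1-\tau]$, there is nothing to prove. Otherwise $\psi(\vartheta_0)<\tau$ and $\psi(\vartheta_0+\pi)>1-\tau$ for some $\vartheta_0$. There is then an arc $I\subset(\vartheta_0,\vartheta_0+\pi)$ along which $\psi$ passes from $\tau$ to $1-\tau$ without leaving $[\tau,1-\tau]$. The increment of $\psi$ along $I$ equals $\kappa(I+\pi)-\kappa(I)$, so $\kappa(I+\pi)\ge1-2\tau$. On $I+\pi$, the function $\psi$ also takes its values in $[\tau,1-\tau]$, which proves the bound. ∎

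*Proof of Theorem 2.6.* Call a pair $(\mathbf x,\mathbf z)\in\mathcal R\times\mathcal B$ *tangent* if all other red points lie strictly to the left of the line from $\mathbf x$ to $\mathbf z$, and all other blue points lie strictly to its right. If a tangent pair exists, a small rotation of its line about the midpoint of $[\mathbf x,\mathbf z]$ separates the classes.

There is at most one tangent pair. Indeed, if $(\mathbf x,\mathbf z)$ is tangent, every other red–blue pair $(\mathbf x',\mathbf z')$ satisfies

$$\det(\mathbf z-\mathbf x,\ \mathbf z'-\mathbf x')=\det(\mathbf z-\mathbf x,\ \mathbf z'-\mathbf x)-\det(\mathbf z-\mathbf x,\ \mathbf x'-\mathbf x)<0 .$$

Two tangent pairs would thus contradict the antisymmetry of the determinant.

Draw $\mathbf x$ from $\mu$ and $\mathbf z$ from $\nu$ independently. Put $u=\mu(D(\mathbf x,\mathbf z))$, $v=\nu(D(\mathbf x,\mathbf z))$ and $n=N-1$. The probability of separation is at least the expected number of tangent pairs, which is $N^2\,\mathbb E[u^n(1-v)^n]$. Exchanging left and right shows that it is also at least $N^2\,\mathbb E[(1-u)^nv^n]$.

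Since $(u^n-v^n)\big((1-v)^n-(1-u)^n\big)\ge0$, we have

$$u^n(1-v)^n+(1-u)^nv^n\ \ge\ u^n(1-u)^n+v^n(1-v)^n .$$

Average the two lower bounds. Apply Lemma 5.1 to $u$ conditionally on $\mathbf z$, and to $1-v=\nu(D(\mathbf z,\mathbf x))$ conditionally on $\mathbf x$. By (4.2), the probability of separation is at least

$$N^2\int_0^1s^n(1-s)^n\,ds=2N\binom{2N}{N}^{-1}.$$

If $\mu=\nu$ is carried by a circle, all $\binom{2N}N$ balanced colourings of the pooled sample are equally likely. The separable ones are the $2N$ colourings in which the red points are consecutive, so equality holds. ∎

## Conclusions

For balanced classes with independent coordinates, the i.i.d. model of [1] is the worst case for the canonical control method, at every sample size and every threshold. In particular,

$$\mathbb P(L=0)\ge1-\exp\left(-2d\binom{2N}{N}^{-1}\right)$$

for every pair of admissible product laws. Neither hypothesis can be dropped. With unbalanced classes, different laws can be harder than equal ones. With dependent coordinates, the gain from high dimension can disappear entirely.

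The results also have consequences outside control theory.

- **The runs test.** The Wald–Wolfowitz test rejects the hypothesis $\mu=\nu$ when $Z<k$. For equal sample sizes, Theorem 2.3 says that at every nontrivial threshold its power exceeds its size against every continuous alternative. For unequal sizes, this holds exactly when $k$ is odd. The odd thresholds are those of the runs test on a circle, which is therefore unbiased for all sample sizes.

- **Quasirandom permutations.** Let $\Gamma_N$ be the set of permutations of $\{1,\dots,2N\}$ that map $\{1,\dots,N\}$ onto itself or onto its complement. The left side of (4.1) is $1-p_2$ times the probability that $2N$ points drawn from $\mu$ form a pattern in $\Gamma_N$. This probability is thus uniquely minimized by the uniform copula. In the terminology of [20], $\Gamma_N$ is $\Sigma$-forcing for every $N\ge2$.

## Future work

We leave three problems open.

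1. **Arbitrary directions in higher dimension.** Suppose that $N=M$ and that $\mu,\nu$ vanish on hyperplanes of $\mathbb R^d$. We conjecture that the classes are linearly separable with probability at least $1-p_{d+1}$. Theorem 2.6 proves this for $d=2$. Theorem 2.3 proves it for laws carried by the curve $(x,x^2,\dots,x^d)$, where separability means $Z\le d$.

2. **Dependence at all thresholds.** For $d=2$, $N=M$ and $\mu=\nu$, is $\mathbb P(L\ge k)\ge p_{k+1}^{\,2}$ for every $k$? Theorem 2.5 settles $k=1$. The case $N=k=2$ follows from [20, Theorem 7].

3. **Several classes.** For three or more classes of equal size on a line, is the number of runs stochastically largest when all the laws agree? The proof of (3.2) uses that there are only two colours.
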